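\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hypo}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cc}{\mathcal{C}}

\title{Optimal control of membrane filtration:\\
a short proof and a correction of the synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalboussi, Rapaport, Bayen, Ben Amar, Ellouze and Harmand proposed a
feedback for maximizing the net production of a filtration membrane over
a finite horizon. Under their hypotheses (monotone rates and flux, a
single singular level), we solve this problem with one comparison of
trajectories and one derivative, without the Maximum Principle. This
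proves the first part of their main theorem as stated. The second part,
as stated in arXiv:1702.02443, is false: it fails in the second example of
that paper. We prove that it holds if and only if an explicit function is
nondecreasing. We also prove that, with no additional hypothesis, the
feedback is optimal once its backwash region is replaced by a possibly
larger one, which is defined by a maximization in one real variable.
\end{abstract}

\section{Introduction}

A membrane that filters a fluid becomes covered with a deposit, which
slows the flow. Reversing the flow removes the deposit, but uses up time
and filtrate. The operator must therefore decide when to filter and when
to backwash.

Kalboussi \emph{et al.} \cite{K} formulated this question as an optimal
control problem whose only state is the deposited mass. Their main result,
\cite[Theorem 4.1]{K}, describes a feedback: backwash in a region $\W$,
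hold the mass at a singular level $\bar m$ until a time $\bar T$, and
filter in all other situations.\footnote{All references to \cite{K} are to
the arXiv version dated September 30, 2017. We have not compared it with
the journal text.} Related problems are treated in \cite{K17,K18,A20}.
The argument of \cite{K}, which is the only one we know for this theorem,
rests on the Pontryagin Maximum Principle. It determines the sign of the
adjoint variable, identifies the singular extremals, restricts the
switches on each side of $\bar m$, compares the exit times from the
singular arc, and integrates extremals backward to find a switching
curve $\Cc$.

The present paper gives a direct argument. We show that every control is
matched or improved by one that approaches $\bar m$ as fast as possible
(and stays there) until some time $\tau$, and filters afterwards. We then
differentiate the production with respect to $\tau$. The synthesis is read
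from this derivative.

The derivative also shows that part (ii) of \cite[Theorem 4.1]{K}
\emph{cannot be proved as printed, because it is false}. The set $\W$
consists of the states above $\bar m$ where a brief backwash pays at first
order, but a long backwash may pay when a brief one does not. Under the
hypotheses of \cite{K} and no others, we prove part (i), we prove part (ii)
in exactly the cases where it is true, and we give a corrected feedback
that is optimal in all cases.

Both steps use classical ideas. The first is the most rapid approach
argument for integrands that are linear in the velocity, which goes back
to Miele \cite{Miele} and to Spence and Starrett \cite{SS}; see also Sethi
\cite{Sethi} and Rapaport and Cartigny \cite{RC}. The second leads to a
deterministic stopping problem. For this problem the feedback of \cite{K}
is the infinitesimal look-ahead rule, and our condition for its optimality
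is the ``monotone case'' of optimal stopping; see Ross \cite{Ross} and the
review in \cite{CI}. The functions $\psi$, $\gamma$, $\tilde T$ and the
formula for $\gamma'$ below come from \cite{K}. No result of these works
is assumed in the proofs.

The remaining sections have the following content.
\begin{itemize}
\item Section \ref{sec-model} recalls the problem and the statement made
in \cite{K}.
\item Section \ref{sec-sing} contains the comparison and the derivative.
\item Section \ref{sec-synth} deduces the synthesis (Theorem
\ref{thm-main}).
\item Section \ref{sec-ex} returns to the two models of \cite{K}. The
original feedback is always optimal for the first one, and the second one
gives the counterexample.
\end{itemize}

\section{Model and preliminary results}\label{sec-model}

The mass $m$ grows at rate $f_1(m)$ during filtration ($u=1$) and decays
at rate $f_2(m)$ during backwash ($u=-1$). The flux is $g(m)$. Put
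$f_\pm:=(f_1\pm f_2)/2$. Given $(t_0,m_0)\in[0,T]\times(0,+\infty)$, the
problem is to maximize
\begin{equation}\label{problem}
J(u):=\int_{t_0}^T u(t)g(m(t))\,dt,\qquad\text{where}\quad
\dot m=f_-(m)+uf_+(m),\quad m(t_0)=m_0,
\end{equation}
over all measurable $u:[t_0,T]\to[-1,1]$. The two hypotheses of \cite{K}
are in force throughout. As in that paper, which uses $g^{-1}$, the
monotonicity of $g$ is understood to be strict.

\begin{hypo}\label{H1}
The functions $f_1,f_2,g$ are of class $C^1$ on $[0,+\infty)$. Both $f_1$
and $g$ are positive and decreasing, and $g(m)\to0$ as $m\to+\infty$. The
function $f_2$ is increasing, vanishes at $0$ and is positive elsewhere.
\end{hypo}

\begin{hypo}\label{H2}
There is $\bar m>0$ such that $\psi:=g\,(f_-'f_+-f_-f_+')+g'f_+f_-$ has
the sign of $m-\bar m$ at every $m>0$.
\end{hypo}

Set $\gamma:=-gf_-/f_+$ and $\bar u:=-f_-(\bar m)/f_+(\bar m)$. The
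control $\bar u$ keeps the mass at $\bar m$.

\begin{lemma}\label{lem-gamma}
The function $\gamma$ is strictly increasing on $[0,\bar m]$. On
$[\bar m,+\infty)$ it is strictly decreasing and satisfies $0<\gamma<g$.
In particular, $f_-(\bar m)<0$ and $0<\bar u<1$.
\end{lemma}

\begin{proof}
The monotonicity follows from $\gamma'=-\psi/f_+^2$. For $m>0$ we have
$|f_-|<f_+$, so $|\gamma|<g$ and $\gamma$ tends to $0$ at infinity. Being
strictly decreasing on $[\bar m,+\infty)$, it is positive there. Finally,
$\bar u=\gamma(\bar m)/g(\bar m)$.
\end{proof}

Every trajectory satisfies $-f_2(m)\le\dot m\le f_1(m)\le f_1(0)$, so it
exists until $T$ and stays positive. With
\[
F(m):=\int_{\bar m}^m\frac{d\xi}{f_1(\xi)},\qquad
B(m):=\int_{\bar m}^m\frac{d\xi}{f_2(\xi)},
\]
the quantity $F(m(t))-t$ is nonincreasing, and constant on filtration
arcs. Likewise $B(m(t))+t$ is nondecreasing, and constant on backwash
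arcs. This gives the usual comparison rules, with weak inequalities: a
trajectory that meets a filtration arc is above it before the meeting and
below it afterwards, and a trajectory that meets a backwash arc is above
it afterwards.

Filtering from $(t,m)$ until $T$ leads to the terminal mass
$M(t,m):=F^{-1}(F(m)+T-t)$. Define
\[
\sigma(t,m):=\gamma(m)-g(M(t,m)),\qquad
\tilde T(m):=T-\int_m^{g^{-1}(\gamma(m))}\frac{d\xi}{f_1(\xi)}
\quad(m\ge\bar m).
\]
By Lemma \ref{lem-gamma}, $\tilde T$ is well defined, continuous and less
than $T$. Since $g$ is decreasing, $\sigma(t,m)$ has the sign of
$M(t,m)-g^{-1}(\gamma(m))$ when $m\ge\bar m$. Applying $F$ to both terms,
we see that
\begin{equation}\label{sign}
\sigma(t,m)\ \text{has the sign of}\ \tilde T(m)-t\qquad(m\ge\bar m).
\end{equation}
As in \cite{K}, put $\bar T:=\tilde T(\bar m)$ and
\[
\Cc:=\{(\tilde T(m),m)\mid m\ge\bar m,\ \tilde T(m)>0\},\qquad
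\W:=\{(t,m)\mid m>\bar m,\ 0\le t<\tilde T(m)\}.
\]
To a backwash region $\mathcal A\subset[0,T)\times(\bar m,+\infty)$ we
attach the feedback
\begin{equation}\label{feedback}
u_{\mathcal A}[t,m]:=\left|\begin{array}{rl}
-1&\text{if }(t,m)\in\mathcal A,\\
\bar u&\text{if }m=\bar m\text{ and }t<\bar T,\\
1&\text{otherwise.}
\end{array}\right.
\end{equation}
We say that it \emph{generates} the control $u(\cdot)$ from $(t_0,m_0)$ if
$u(\cdot)$ is a right-continuous step function and
$u(t)=u_{\mathcal A}[t,m(t)]$ for all $t\in[t_0,T)$. There is at most one
such control: two of them that agree before a time $t$ agree at $t$, hence
slightly beyond. The feedback is \emph{optimal} if it generates an optimal
control from every initial condition.

In this notation, \cite[Theorem 4.1]{K} asserts that
\begin{enumerate}
\item[(i)] if $f_-(\bar m)\ge0$, or if $f_-(\bar m)<0$ and
$\Cc=\emptyset$, then the constant feedback $1$ is optimal;
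\item[(ii)] if $f_-(\bar m)<0$ and $\Cc\ne\emptyset$, then $u_{\W}$ is
optimal.
\end{enumerate}
By Lemma \ref{lem-gamma}, the case $f_-(\bar m)\ge0$ never occurs.

\section{Singular arc and reduction to one variable}\label{sec-sing}

Let $v(m)$ be equal to $1$, $\bar u$ or $-1$ according as $m<\bar m$,
$m=\bar m$ or $m>\bar m$. Fix $(t_0,m_0)$ and let $p$ be the \emph{most
rapid approach path} from this point: it moves toward $\bar m$ with the
control $v(p)$, and stays at $\bar m$ if it gets there. For
$\tau\in[t_0,T]$, let $u^\tau$ be the control equal to $v(p(t))$ for
$t<\tau$ and to $1$ for $t\ge\tau$. Denote its trajectory by $m^\tau$ and
its production by $P(\tau):=J(u^\tau)$.

\begin{prop}\label{prop-compare}
For every control $u$ there is $\tau\in[t_0,T]$ such that
$J(u)\le P(\tau)$.
\end{prop}

\begin{proof}
Let $m$ be the trajectory of $u$. Substituting $u=(\dot m-f_-)/f_+$ in
\eqref{problem} gives
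\begin{equation}\label{identity}
J(u)=\int_{m_0}^{m(T)}\frac{g(\xi)}{f_+(\xi)}\,d\xi
+\int_{t_0}^T\gamma(m(t))\,dt .
\end{equation}
Here $g/f_+>0$, and $\gamma$ increases as its argument moves toward
$\bar m$. It is therefore enough to find $\tau$ such that
$m^\tau(T)\ge m(T)$ and $m^\tau(t)$ lies between $m(t)$ and $\bar m$ for
all $t$.

By the comparison rules, $p(t)$ lies between $m(t)$ and $\bar m$ for all
$t$. So if $p(T)\ge m(T)$, we take $\tau=T$. Otherwise
\[
M(T,p(T))=p(T)<m(T)\le M(t_0,p(t_0)),
\]
and by continuity there is $\tau$ with $m^\tau(T)=M(\tau,p(\tau))=m(T)$.
On $[t_0,\tau]$ we have $m^\tau=p$. On $[\tau,T]$, $m^\tau$ is a
filtration arc that starts on $p$ and ends on $m$, so $p\le m^\tau\le m$.
Thus $m^\tau(t)$ always lies between $m(t)$ and $p(t)$, and hence between
$m(t)$ and $\bar m$.
\end{proof}

The weight $w:=(1-v)f_+/f_1$ is zero below $\bar m$ and positive on
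$[\bar m,+\infty)$.

\begin{prop}\label{prop-derivative}
The function $P$ is continuous and piecewise $C^1$, and
\begin{equation}\label{derivative}
P'(\tau)=w(p(\tau))\,\sigma(\tau,p(\tau))
\end{equation}
except possibly at the time when $p$ reaches $\bar m$.
\end{prop}

\begin{proof}
Put $z(\tau):=M(\tau,p(\tau))$. Since $dt=dm/f_1(m)$ on a filtration arc,
\[
P(\tau)=\int_{t_0}^\tau v(p(t))g(p(t))\,dt
+\int_{p(\tau)}^{z(\tau)}\frac{g(\xi)}{f_1(\xi)}\,d\xi .
\]
Write $v,w$ for $v(p),w(p)$. The dynamics reads $\dot p/f_1(p)=1-w$, and
$F(z)=F(p)+T-\tau$ then gives $\dot z/f_1(z)=-w$. Therefore
\[
P'=vg(p)-wg(z)-(1-w)g(p)=w\,\bigl(g(p)-g(z)\bigr)-(1-v)g(p).
\]
As $(1-v)g=w\,gf_1/f_+=w\,(g-\gamma)$, this equals
$w\,(\gamma(p)-g(z))$.
\end{proof}

These two propositions solve the problem in open loop: $u^\tau$ is optimal
whenever $\tau$ maximizes $P$ on $[t_0,T]$. The optimal production exceeds
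the production $P(t_0)$ of constant filtration by
\begin{equation}\label{gain}
R(t_0,m_0):=\max_{t_0\le\tau\le T}\int_{t_0}^\tau
w(p(t))\,\sigma(t,p(t))\,dt\ \ge\ 0 .
\end{equation}
In particular, \emph{$u\equiv1$ is optimal from $(t_0,m_0)$ if and only if
$R(t_0,m_0)=0$}.

\section{Backwash region and full synthesis}\label{sec-synth}

\subsection{Study of the backwash region}

Define
\begin{equation}\label{Wstar}
\W^*:=\{(t,m)\in[0,T)\times(\bar m,+\infty)\mid R(t,m)>0\}.
\end{equation}
From a point of $\W$, the integrand in \eqref{gain} is initially positive,
by \eqref{sign}. Hence $\W\subset\W^*$.

\begin{prop}\label{prop-feedback}
The feedback $u_{\W^*}$ is optimal.
\end{prop}

\begin{proof}
By \eqref{sign} and \eqref{gain}, $R(t,\bar m)>0$ exactly when $t<\bar T$.
Since $v=1$ below $\bar m$, the feedback $u_{\W^*}$ is thus equal to $v$
where $R>0$ and to $1$ where $R=0$.

Fix $(t_0,m_0)$ and let $\tau$ be the smallest maximizer of $P$, so that
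$u^\tau$ is optimal. For $t<\tau$, the most rapid approach path from
$(t,p(t))$ is the rest of $p$, so $R(t,p(t))\ge P(\tau)-P(t)>0$. For
$t\ge\tau$, the restriction of $u^\tau$ to $[t,T]$ is optimal from
$(t,m^\tau(t))$ and is identically $1$, so $R(t,m^\tau(t))=0$. Hence
$u_{\W^*}$ generates $u^\tau$.
\end{proof}

To decide when $\W$ can be used in place of $\W^*$, consider the
continuous function
\begin{equation}\label{Theta}
\Theta(m):=\max\{\tilde T(m),0\}+B(m),\qquad m\ge\bar m .
\end{equation}

\begin{prop}\label{prop-criterion}
If $\Theta$ is nondecreasing, then $\W^*=\W$. If it is not, then $u_{\W}$
is not optimal.
\end{prop}

\begin{proof}
For $t\in[0,T]$ and $m\ge\bar m$, property \eqref{sign} gives
\[
\sigma(t,m)>0\iff t+B(m)<\Theta(m).
\]
Suppose that $\Theta$ is nondecreasing, and let $(t_0,m_0)\notin\W$ with
$m_0>\bar m$. As time increases, $t+B(p(t))$ does not decrease and
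$\Theta(p(t))$ does not increase. So the inequality $\sigma(t,p(t))\le0$,
which holds at $t_0$, holds until $T$. Thus $R(t_0,m_0)=0$, and
$\W^*=\W$.

If $\Theta$ is not nondecreasing, take $\bar m\le m_1<m_0$ with
$\Theta(m_1)>\Theta(m_0)$. Replacing $m_0$ by the first point after $m_1$
where $\Theta$ takes the value $\Theta(m_0)$, we may assume that
$\Theta>\Theta(m_0)$ on $[m_1,m_0)$. Let $t_0:=\max\{\tilde T(m_0),0\}<T$.
For $t$ slightly larger than $t_0$,
\[
t+B(p(t))=t_0+B(m_0)=\Theta(m_0)<\Theta(p(t)),
\]
so $R(t_0,m_0)>0$ and $u\equiv1$ is not optimal. Yet this is the control
that $u_{\W}$ generates from $(t_0,m_0)$. Indeed $\sigma(t_0,m_0)\le0$,
and $\sigma$ decreases along the filtration arc from this point, because
$M$ is constant and $\gamma$ decreases along it.
\end{proof}

\begin{remark}\label{rem-smooth}
Suppose that $g'<0$. Then $\tilde T$ is $C^1$ and $\Theta$ is locally
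Lipschitz, with derivative $\tilde T'+1/f_2$ where $\tilde T>0$, and
$1/f_2$ at almost every other point. So $\Theta$ is nondecreasing if and
only if
\begin{equation}\label{transversal}
1+\tilde T'(m)f_2(m)\ge0\qquad\text{for all }(t,m)\in\Cc .
\end{equation}
The same expression is used in \cite[Section 4.2]{K}, where $\Cc_d$
denotes the part of $\Cc$ on which it is nonpositive. In particular,
$u_{\W}$ is optimal when $\Cc_d$ is empty.
\end{remark}

\subsection{Dispersal points}

This subsection is not needed for Theorem \ref{thm-main}. According to
\cite[Corollary 4.1]{K}, constant filtration and an initial backwash are
both optimal from $\Cc_d$. However, at a point of $\Cc$ with $m>\bar m$
and $1+\tilde T'f_2<0$, the second half of the last proof gives $R>0$, so
constant filtration is not optimal. The two strategies do tie where the
boundary of $\W^*$ departs from that of $\W$.

\begin{prop}\label{prop-dispersal}
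There is a function $T^*:(\bar m,+\infty)\to[0,T]$ such that
$\W^*=\{(t,m)\mid m>\bar m,\ 0\le t<T^*(m)\}$. If
$T^*(m)>\max\{\tilde T(m),0\}$, then both $u\equiv1$ and a control that
begins with a backwash arc are optimal from $(T^*(m),m)$.
\end{prop}

\begin{proof}
Fix $m>\bar m$ and let $p$ be the most rapid approach path from $(0,m)$.
The dynamics is autonomous, so
\[
R(t,m)=\max_{0\le d\le T-t}I(t,d),\qquad
I(t,d):=\int_0^d w(p(s))\,\sigma(t+s,p(s))\,ds .
\]
The function $\sigma$ is continuous and decreases in its first argument.
Hence $R(\cdot,m)$ is continuous and nonincreasing. It vanishes at $T$,
and we let $T^*=T^*(m)$ be its first zero.

If $T^*>\max\{\tilde T(m),0\}$, take $t_n<T^*$ tending to $T^*$, and
$d_n\in[0,T-t_n]$ with $I(t_n,d_n)>0$. By \eqref{sign}, $\sigma$ is
negative near $(T^*,m)$, so the $d_n$ are bounded away from $0$. A limit
point $d>0$ satisfies $I(T^*,d)\ge0=R(T^*,m)$. Thus $u^{T^*}\equiv1$ and
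$u^{T^*+d}$ are both optimal from $(T^*,m)$.
\end{proof}

\subsection{Full synthesis}

\begin{theorem}\label{thm-main}
Under Hypotheses \ref{H1} and \ref{H2}, one has $f_-(\bar m)<0$, and the
following statements hold on $[0,T]\times(0,+\infty)$.
\begin{enumerate}
\item[\emph{(i)}] If $\Cc$ is empty, the constant feedback $1$ is optimal.
\item[\emph{(ii)}] The feedback $u_{\W}$ of \cite{K} is optimal if and
only if the function $\Theta$ in \eqref{Theta} is nondecreasing. In that
case $\W=\W^*$.
\item[\emph{(iii)}] In all cases, the feedback $u_{\W^*}$ given by
\eqref{feedback} and \eqref{Wstar} is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
The sign of $f_-(\bar m)$ is in Lemma \ref{lem-gamma}. Propositions
\ref{prop-feedback} and \ref{prop-criterion} give (iii) and (ii). If $\Cc$
is empty, then $\tilde T\le0$, so $\Theta=B$ is increasing and
$u_{\W}\equiv1$. Hence (i) follows from (ii).
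\end{proof}

\section{Two case studies}\label{sec-ex}

The two models of \cite[Section 5]{K} have parameters $a,b,e>0$. With
$x:=e+m$, both have $f_1=b/x$ and $g=1/x$, and both satisfy Hypothesis
\ref{H1}. In terms of $r:=f_2/f_1$,
\begin{equation}\label{examples}
\gamma=\frac{r-1}{x(r+1)},\qquad
\gamma'=\frac{2xr'-r^2+1}{x^2(r+1)^2},\qquad
T-\tilde T=\frac{\gamma^{-2}-x^2}{2b}=\frac{2x^2r}{b(r-1)^2}.
\end{equation}

\subsection{The model of Benyahia \emph{et al.}}

Here $f_2=am$ and $r=amx/b$. For $m>0$, $\gamma'$ has the sign of
$4+2e/m-r+1/r$, which decreases strictly from $+\infty$ to $-\infty$. So
Hypothesis \ref{H2} holds. On $[\bar m,+\infty)$ we have $r>1$, since
$\gamma>0$, and
\[
T-\tilde T(m)=\frac2a\Bigl(1+\frac em\Bigr)\Bigl(\frac r{r-1}\Bigr)^2
\]
is a product of positive decreasing functions. Thus $\tilde T$ and
$\Theta$ are increasing. For this model, the feedback $u_{\W}$ is optimal
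for all $a,b,e$ and all $T$.

\subsection{The model of Cogan and Chellam: a counterexample}

Here $f_2=am/x$ and $r=am/b$. Now $\gamma'$ has the sign of
$2+2e/m-r+1/r$, and Hypothesis \ref{H2} holds for the same reason. By
\eqref{examples},
\[
\tilde T(m)=T-\frac{2am(e+m)^2}{(am-b)^2}.
\]
The function $1+\tilde T'f_2$ does not depend on $T$ and tends to $-1$ as
$m\to+\infty$. Fix $m>\bar m$ where it is negative. When $T$ is large
enough, $\tilde T(m)>0$ and \eqref{transversal} fails. So for every
$a,b,e$, the feedback $u_{\W}$ is not optimal once the horizon is long
enough.

The failure can be checked by hand, independently of Sections
\ref{sec-sing} and \ref{sec-synth}, for the values $a=b=e=1$ and $T=40$
used in \cite{K}. Then $\gamma=(m-1)/(m+1)^2$, $\bar m=3$, $\bar u=1/2$
and $\bar T=16$. Along a filtration arc, $x^2$ grows at rate $2$ and the
production equals the increase of $x$. We start from $(t_0,m_0)=(0,16)$.
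\begin{itemize}
\item Constant filtration ends at $x=\sqrt{369}$. Along this arc,
$\sigma\le15/289-1/\sqrt{369}<0$. So $u_{\W}=1$ in a neighborhood of the
whole arc, and the choice of a notion of closed-loop solution plays no
role. The feedback $u_{\W}$ produces
\[
\sqrt{369}-17<2.21 .
\]
\item Let $L:=\ln(16/3)<1.7$. Backwashing from $m=16$ to $m=3$ takes the
time $\int_3^{16}dm/f_2=13+L$ and consumes $\int_3^{16}(g/f_2)\,dm=L$.
Holding $m=3$ until $t=16$ produces $(3-L)/8$. Filtering from then until
$t=40$ produces $\sqrt{16+48}-4=4$. The net production is
\[
-L+\frac{3-L}{8}+4=\frac{35-9L}{8}>2.46 .
\]
\end{itemize}
Both hypotheses hold and $(16,3)\in\Cc$, so this contradicts part (ii) of
\cite[Theorem 4.1]{K}.

\subsection{Discussion}

The gap in \cite{K} lies in the proof of its Proposition 4.1. That proof
shows that an optimal trajectory switches at most once above $\bar m$, and
only on $\Cc$, and it infers that backwash is confined to $\W$. But a
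backwash arc may start outside $\W$, cross $\Cc$ without switching, and
end later. The better trajectory in the counterexample does exactly this.
Along it, the derivative \eqref{derivative} is first negative and then
positive, so $\tau=t_0$ is a local maximizer of $P$ but not a global one.

\section{Conclusion}

Under Hypotheses \ref{H1} and \ref{H2}, identity \eqref{identity} reduces
the filtration problem to the choice of the time at which the last
filtration phase begins, and formula \eqref{derivative} governs this
choice. No existence theorem, adjoint equation or classification of
extremals is needed. The singular level, the singular control and the exit
time found in \cite{K} are confirmed. The backwash region of \cite{K} is
confirmed exactly when $\Theta$ is nondecreasing, and replacing it by
$\W^*$ gives an optimal feedback in the remaining cases.

\end{document}
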